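# The Expressive Power of Gradient-Stable Gated Recurrent Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine what gated recurrent networks can express when their gradients stay bounded independently of the sequence length. Each unit may run on its own time scale, which every input token can change and which may be arbitrarily slow. We prove that the output of such a network, whatever its nonlinear feedback, is uniformly close to a linear combination of boundedly many gated look-ups into the past. The bound depends on neither the length nor the time scales. Conversely, Long Expressive Memory (LEM) approximates every such combination with bounded gradients, so LEM is universal among gradient-stable gated networks. For formal languages we obtain a classification that holds at any width: bounded gradients allow exactly the $\mathcal L$-trivial regular languages, and exactly the definite languages if the gates ignore the input. Finally, a network with fixed gates needs a gate close to every time scale of its task.

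## 1 Introduction

Recurrent networks are trained by propagating derivatives backwards through the input, and over long inputs these derivatives tend to explode or vanish (Bengio et al., 1994; Pascanu et al., 2013). Gates address this by controlling how fast each unit changes (Hochreiter & Schmidhuber, 1997; Cho et al., 2014). Long Expressive Memory (LEM), introduced by Rusch et al. (2022), builds on this view. It discretizes a differential equation in which each unit has its own, adaptively chosen time scale.

LEM comes with a gradient bound and with approximation theorems, but they hold in different regimes. The proof of the gradient bound needs the product of the time step $\Delta t$ and the length $N$ to be bounded. The approximation theorems take $\Delta t=1$, give no control on gradients, and produce networks whose size depends on $N$. In particular, they give no size bound for a fast-slow system over the $1/\tau$ steps that its slow variable needs in order to move, where $\tau$ is the slow rate.

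The question behind the architecture therefore remains: *which sequence maps can a gated network express while its gradients stay bounded, uniformly in the length and in the time scales?*

Our starting point is that the gates give each unit a separate clock. If gradients are bounded, the past is forgotten once all clocks have repeatedly advanced. While one clock advances only a little, its unit can be treated as an input to the others. An induction on the number of clocks then removes all feedback. With this approach (definitions are in Section 2):

- we prove that every gradient-stable gated network is close to a *cascade* of gated look-ups, of size independent of the length and the gates (Theorem 4.1);
- we prove the converse with LEM, which characterizes gradient-stable expressivity and gives approximation of stable multiscale systems at a size independent of their scales and horizon (Theorems 4.2 and 4.3, Corollary 4.4);
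- we classify the languages that can be recognized with bounded gradients, with no restriction on the width (Theorem 4.5); and
- we show that multiple time scales are necessary (Proposition 4.6).

Section 3 discusses earlier work and Section 5 gives examples. All proofs are in the Supplementary Material (**SM**).

## 2 Gated Networks and Cascades

We write $\|\cdot\|$ for the maximum norm and its induced operator norm, $\odot$ for the componentwise product, and $Q=[-1,1]^d$. A *gated network* of width $d$ and constant $\eta\ge1$ reads tokens $u_n$ from an arbitrary set and computes

$$x_n=x_{n-1}+\lambda(u_n)\odot f(x_{n-1},u_n),\qquad \omega_n=\mathcal W x_n\in\mathbb R,\qquad x_0=0. \tag{1}$$

The *rates* $\lambda(u)\in[0,1]^d$ are arbitrary. For each $u$ the update must map $Q$ into $Q$. The quantities $\|f\|$, $\|\partial_xf\|$, the Lipschitz constant of $\partial_xf$ in $x$, and $\|\mathcal W\|$ must be at most $\eta$. The network has *fixed gates* if $\lambda$ does not depend on $u$.

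With the logistic function $\hat\sigma$, LEM is the recurrence

$$\begin{aligned}
g_n&=\Delta t\,\hat\sigma(W_1y_{n-1}+V_1u_n+b_1),& z_n&=(1-g_n)\odot z_{n-1}+g_n\odot\tanh(W_zy_{n-1}+V_zu_n+b_z),\\
\bar g_n&=\Delta t\,\hat\sigma(W_2y_{n-1}+V_2u_n+b_2),& y_n&=(1-\bar g_n)\odot y_{n-1}+\bar g_n\odot\tanh(W_yz_n+V_yu_n+b_y),
\end{aligned}\tag{2}$$

with a linear readout of $y_n$. For $\Delta t\le1$ it has the form (1), with $x=(z,y)$ and $\lambda(u)=\Delta t\,(\hat\sigma(V_1u+b_1),\hat\sigma(V_2u+b_2))$. Indeed, the ratio

$$\frac{\hat\sigma(s+c)}{\hat\sigma(c)}=\frac{e^s}{1+(e^s-1)\hat\sigma(c)}$$

and its derivatives in $s$ are bounded on bounded sets of $s$, uniformly in $c$. The state dependence of the gates can therefore be absorbed into $f$. The constant $\eta$ depends only on the norms of the recurrent and readout matrices, and not on the width, $\Delta t$, the input weights or the biases. The same holds for any $\Delta t$ if $W_1=W_2=0$ and the gates do not exceed $1$. GRUs are covered in the same way.

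To measure gradients, we linearize (1) along a trajectory and add a forcing $p_t$:

$$\xi_t=\xi_{t-1}+\lambda(u_t)\odot\big(\partial_xf(x_{t-1},u_t)\,\xi_{t-1}+p_t\big),\qquad \xi_0=0. \tag{3}$$

For $\gamma\ge1$, an input sequence is *$\gamma$-stable* if $\max_t\|\xi_t\|\le\gamma\max_t\|p_t\|$ for all $p$, on every contiguous part of the sequence and from every initial state in $Q$. Equivalently, on each such trajectory,

$$\sum_{k\le n}\sum_j\lambda_j(u_k)\left|\frac{\partial x_n^i}{\partial x_k^j}\right|\le\gamma\qquad\text{for all } i,n.$$

This is the chain-rule sum for a parameter gradient, taken with absolute values. It bounds the gradient of $\omega_n$ with respect to each recurrent weight and bias of LEM by a multiple of $\gamma$.

The condition requires neither contraction nor any rate of forgetting, since a unit with a closed gate keeps its value indefinitely. It includes the small-step regime: if $\sum_t\|\lambda(u_t)\|\le T$, the sequence is stable with $\gamma=\max(1,Te^{\eta T})$.

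Next, a *chain* of length $k$ has gates $g_l(u)\in[0,1]$ and values $\psi_l(u)\in[-1,1]$. Starting from $h^0\equiv1$ and $h_0^l=0$, it computes

$$h_n^l=(1-g_l(u_n))\,h^l_{n-1}+g_l(u_n)\,\psi_l(u_n)\,h^{l-1}_{n-1},\qquad 1\le l\le k, \tag{4}$$

and outputs $h_n^k$. This output is the expected result of $k$ look-ups. Scan backwards from the end, stop at a token $u$ with probability $g_k(u)$, and record $\psi_k(u)$. Continue from there with $g_{k-1}$, and so on. Return the product of the recorded values, or $0$ if the sequence runs out.

A *cascade of size $R$* is a constant plus a linear combination of chains, where the total length of the chains and the sum of the absolute values of all coefficients are at most $R$. A cascade is linear in its state and has no feedback between units.

## 3 Related Work

Classical theorems on approximation by linear or bilinear recurrences need one of two compactness assumptions. The first is a bounded horizon (Fliess, 1976; Sussmann, 1976). The closest result to ours is of this kind: Muca Cirone et al. (2024) show that chained diagonal selective recurrences approximate path functionals on compact sets of driving paths of bounded variation. In our terms, all clocks advance by a bounded amount.

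The second assumption is fading memory at a prescribed rate (Boyd & Chua, 1985; Grigoryeva & Ortega, 2018; Miller & Hardt, 2019; Hanson & Raginsky, 2020). This covers a single stable network whose rates are bounded below, but gives no size bound as the rates tend to zero. Similarly, the conditioning bounds of Gonzalez et al. (2025) for evaluating nonlinear recurrences by linear scans deteriorate as the largest Lyapunov exponent approaches zero. We make neither assumption. Some clocks may run without bound while others stand still, and the input may exchange their roles at any time.

Language classes of recurrent models have been studied under restrictions on architecture or arithmetic (Sarrof et al., 2024; Nowak et al., 2026). Our restriction is on gradients. Li & Cotterell (2025) find the mirror image of our class for fixed-precision transformers. Input and state gating are compared by Zattra et al. (2026), and learned time scales are studied by Livi (2026).

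Several ideas in our proofs are borrowed. Gates were interpreted as clocks by Tallec & Ollivier (2018), and look-ups as in (4) occur in stick-breaking attention (Tan et al., 2025). The product rule for chains is a discounted quasi-shuffle product (Diehl et al., 2020). Deducing decay from a bounded response goes back to Perron and to Datko (1972). We also use waveform relaxation (Lelarasmee et al., 1982) and the embedding of Funahashi & Nakamura (1993). The induction on clocks is modeled on decompositions of finite automata (Krohn & Rhodes, 1965; Wilke, 1999).

## 4 Rigorous Analysis of Gradient-Stable Networks

**Structure of gradient-stable networks.** Our main result is proved in **SM** §§A.1–A.4.

**Theorem 4.1.** *For all $d,\eta,\gamma$ and $\epsilon>0$ there is an $R$ with the following property. For every gated network of width $d$ and constant $\eta$, there is a cascade of size $R$ whose output is within $\epsilon$ of $\omega_n$ on every $\gamma$-stable input sequence, of any length. Its gates have the form $1-e^{-\alpha\cdot\lambda(u)}$ with $\alpha\in\mathbb N_0^d\setminus\{0\}$.*

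The network need not be stable on all inputs: one cascade is accurate wherever the network is $\gamma$-stable. Each level of (4) is a scalar linear scan, so the number of parallel scans needed is also independent of the length and the time scales.

**Universality of LEM.** An *encoder* is a function applied to each token separately, such as an embedding layer. We give a closed gate the logit $-\infty$.

**Theorem 4.2.** *For all $R$ and $\epsilon>0$ there are $R'$ and $\gamma$ with the following property. Every cascade of size $R$ is within $\epsilon$, on all nonempty sequences, of an LEM with an encoder. The width and the recurrent and readout norms of this LEM are at most $R'$, and every input sequence is $\gamma$-stable for it. For sequences of bounded length, finite logits suffice, with the same $R'$ and $\gamma$.*

A *task* is a real function on a set of nonempty input sequences. The two theorems give (i)⇒(ii) and (ii)⇒(iii) below, and (iii)⇒(i) holds because this LEM is a gated network.

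**Theorem 4.3.** *For any family of tasks, the following are equivalent. In each statement the bounds may depend on $\epsilon$, but not on the task.*

1. *For every $\epsilon>0$, each task is uniformly within $\epsilon$ of a gated network with bounded $d$, $\eta$, $\gamma$, for which the sequences of the task are $\gamma$-stable.*
2. *For every $\epsilon>0$, each task is uniformly within $\epsilon$ of a cascade of bounded size.*
3. *For every $\epsilon>0$, each task is uniformly within $\epsilon$ of an LEM with an encoder, of bounded width and bounded recurrent and readout norms, for which all sequences are $\gamma$-stable with bounded $\gamma$.*

**Multiscale dynamical systems.** With fixed gates $\lambda\equiv\tau$, equation (1) is a general dynamical system with time scales $\tau_1,\dots,\tau_d$. In this case no encoder is needed (**SM** §A.5).

**Corollary 4.4.** *Let (1) have fixed gates $\tau\in(0,1]^d$ and inputs in $[-1,1]^m$, with $f$ also $\eta$-Lipschitz in $u$. There is an LEM (2), acting on the raw inputs, that is within $\epsilon$ of $\omega_n$ on every $\gamma$-stable sequence and is $\gamma'$-stable on all sequences. Its width, $\gamma'$, and all its parameters other than the gate biases are bounded in terms of $d,m,\eta,\gamma,\epsilon$ only.*

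Long-range gradients of this LEM do not all vanish. If changing a window of inputs moves the target by $c$, it moves the LEM output by at least $c-2\epsilon$, however far back the window lies.

**Formal languages.** Let $\Sigma$ be a finite alphabet. We call $\Omega\subseteq\Sigma^*$ *stably recognizable* if there are $\eta,\gamma$ such that the following holds for every $N$. Some gated network with constant $\eta$, **of any width**, is $\gamma$-stable on all nonempty words of length at most $N$, and among these it outputs at least $2/3$ on $\Omega$ and at most $1/3$ elsewhere.

A language is *$\mathcal L$-trivial* if it is a finite disjoint union of sets

$$A_0^*\,a_1A_1^*\cdots a_kA_k^*,\qquad A_l\subseteq\Sigma,\quad a_l\in\Sigma\setminus A_l. \tag{5}$$

It is *definite* if, for some $K$, membership of words of length at least $K$ depends only on their last $K$ letters.

**Theorem 4.5.** *A language is stably recognizable if and only if it is $\mathcal L$-trivial. It is stably recognizable with fixed gates if and only if it is definite. In both cases LEMs of bounded width suffice.*

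The theorem is proved in **SM** §A.6. Regularity is a conclusion here, although the networks may grow with $N$ and use unboundedly many time scales.

**On the need for multiple scales.** Put $L=1+\eta\gamma$. The following is proved in **SM** §A.7.

**Proposition 4.6.** *Consider a gated network of any width with fixed gates $\tau$. Let $pvs$ and $pv's$ be $\gamma$-stable sequences with $|v|=|v'|=|s|=T$, whose outputs differ by at least $c>0$. Then some $\tau_i$ lies in $[1/(KT),\,K/T]$, where $K=7\eta^2L^2/c$.*

Each rate thus serves at most $2\log_2K+1$ dyadic values of $T$. If the output has such a dependence for all $T=1,2,4,\dots,N$, then $r$ distinct rates force $\gamma\ge c'N^{1/(4r)}$, with $c'=c'(c,\eta)>0$. Bounded gradients require a number of rates of order at least $\log N$.

## 5 Examples

**Adding problem.** Each token carries a value in $[0,1]$ and a binary marker, and the target is the sum of the two marked values. Use the marker as the gate. A chain of length one returns the last marked value, and a chain of length two returns the previous one. By Theorem 4.2, LEM solves the problem at every length with bounded size and gradients.

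Fixed gates cannot do this at any width. By Lemma A.1(c) below, deleting a token that is followed by $K$ others changes the output by at most $2\gamma\eta^3L/\log K$. For fixed $\eta$, they therefore need $\gamma$ of order at least $\sqrt{\log N}$.

**Fast-slow systems.** Consider

$$\phi_n=F(\phi_{n-1},\psi_{n-1},u_n),\qquad \psi_n=\psi_{n-1}+\tau\,G(\phi_{n-1},\psi_{n-1},u_n),$$

smooth and preserving the cube, with $\|\partial_\phi F\|\le\kappa<1$. In (3), the fast component is bounded by a multiple of the running maxima of the slow component and the forcing. Gronwall's inequality then shows that all sequences of length at most $T/\tau$ are $\gamma$-stable, with $\gamma$ independent of $\tau$. Corollary 4.4 gives approximation over the whole slow horizon, with size and gradients independent of $\tau$.

**Symbolic tasks.** The language "the last non-blank symbol is $a$" is $\mathcal L$-trivial but not definite, so it separates input-dependent gates from fixed ones. Parity is not $\mathcal L$-trivial. Neither is "contains $ab$" over $\{a,b,c\}$, since it distinguishes $ab(cb)^K$ from $a(cb)^K$ for all $K$. For these two languages, $\eta$ or $\gamma$ must grow with $N$, whatever the width.

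## 6 Discussion

Bounded gradients are compatible with arbitrarily long memory on arbitrary time scales, but they fix the form of that memory: it consists of boundedly many gated look-ups. Nonlinear feedback may make a network smaller, but it does not enlarge this class. Multiple scales and input-dependent gates both enlarge it, and LEM attains all of it.

The results have three limitations. First, $R$ comes from compactness arguments, and we have no useful estimate for it. Second, stability is required from every state in the cube. This is the range in which the Jacobian estimates of Rusch et al. (2022) apply, but it excludes networks that store bits in separate attractors, whose gradients are large near basin boundaries. Third, recurrent weights are bounded independently of the length. It would be interesting to identify the class that arises when they may grow like $\log N$, so that one unit can effectively close the gate of another.

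# Supplementary Material

## A Supplement to the rigorous analysis

Fix $\eta\ge1$. A *letter* is a pair $a=(\lambda,f)$, with $\lambda\in[0,1]^d$ and $f\in C^1(Q;\mathbb R^d)$, that satisfies the conditions of Section 2. By the Arzelà–Ascoli theorem, the set $\mathbb A_d$ of letters is compact. A network assigns a letter to each token, so it suffices to study words $w=a_1\cdots a_n$ over $\mathbb A_d$. Write

$$F_a(x)=x+\lambda\odot f(x),\qquad F_w=F_{a_n}\circ\dots\circ F_{a_1},\qquad \Lambda_j(w)=\sum_t\lambda_j(a_t).$$

We call $\Lambda_j$ the *clock* of unit $j$. The parts of $w$ before and after position $t$ are $w_{<t}$ and $w_{>t}$. Factors, that is, contiguous subwords, of $\gamma$-stable words are $\gamma$-stable. A *tangent* is a solution of (3) with $p=0$ and arbitrary $\xi_0$. Recall that $L=1+\eta\gamma$.

### A.1 Forgetting

**Lemma A.1.** *Let $w$ be $\gamma$-stable and $x,x'\in Q$.*

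*(a) $\|DF_w\|\le L$ on $Q$.*

*(b) Suppose $w$ consists of $K$ blocks, in each of which every clock advances by at least $\sigma>0$. Then*
$$\|F_w(x)-F_w(x')\|\le 2\gamma L(\eta+1/\sigma)/K.$$

*(c) Let $a$ be a letter, and let $\mu_j$ be the largest rate of unit $j$ among $a$ and the letters of $w$. Suppose $w$ consists of $K\ge2$ blocks of length $m$, in each of which every clock $\Lambda_j$ advances by at least $\mu_j$. Then*
$$\|F_w(F_a(x))-F_w(x)\|\le 2\gamma\eta^2Lm/\log K.$$

*Proof.* Let $\xi_t$ be a tangent, and let $J_t$ be the Jacobian of $f$ at step $t$. Then $\xi_t-\xi_0$ solves (3) with $p_t=J_t\xi_0$. This proves (a).

Let $B_1,\dots,B_K$ be the blocks, and let $\nu_k\ge0$ be weights with sum $1$. Suppose that $|\xi^j_{t-1}|\le M_k\Lambda_j(B_k)$ for all $j$ and all $t\in B_k$. Put $\chi_j(0)=0$. For $t\in B_k$ put

$$\chi_j(t)=\nu_1+\dots+\nu_{k-1}+\nu_k\,\frac{\sum_{s\in B_k,\,s\le t}\lambda_j(a_s)}{\Lambda_j(B_k)},$$

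with $0/0=1$. Then $\zeta_t=\chi(t)\odot\xi_t$ satisfies $\zeta_0=0$ and $\zeta_n=\xi_n$. It solves (3) with

$$p_t^i=\sum_j(J_t)_{ij}\big(\chi_i(t)-\chi_j(t-1)\big)\xi^j_{t-1}+\frac{\nu_k\,\xi^i_{t-1}}{\Lambda_i(B_k)}.$$

The last term is omitted if $\Lambda_i(B_k)=0$, in which case $\xi^i$ vanishes on the block. Since $|\chi_i(t)-\chi_j(t-1)|\le\nu_k$, stability gives

$$\|\xi_n\|\le\gamma\max_k\nu_k\Big(\eta\max_t\|\xi_t\|+M_k\Big). \tag{6}$$

For (b), take $\xi_0=x'-x$ at any point of the segment from $x$ to $x'$. Then $\|\xi_t\|\le2L$. Apply (6) with $M_k=2L/\sigma$ and $\nu_k=1/K$, and integrate along the segment.

For (c), use the segment from $x$ to $F_a(x)$. Then $|\xi_0^j|\le\eta\mu_j$ and $\|\xi_t\|\le\eta L$, and each step changes $\xi^j$ by at most $\eta^2L\mu_j$. So we may take $M_k=\eta^2Lkm$. Apply (6) with $\nu_k=1/(kH)$, where $H=\sum_{k\le K}1/k\ge\log K$. ∎

### A.2 The algebra of chains

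Let $\alpha\in\mathbb N_0^d$, let $i$ be an index with $\alpha_i\ge1$, and let $\psi$ be continuous on $\mathbb A_d$. For a function $\Phi$ on words, define

$$(S\Phi)(w)=\sum_{t=1}^n\Phi(w_{<t})\,\psi(a_t)\,\lambda_i(a_t)\,e^{-\alpha\cdot\Lambda(w_{>t})}. \tag{7}$$

Put $g=1-e^{-\alpha\cdot\lambda}$. Since $\lambda_i\le2g$, telescoping gives

$$\sum_t\lambda_i(a_t)e^{-\alpha\cdot\Lambda(w_{>t})}\le2. \tag{8}$$

Moreover, $h=S\Phi$ satisfies $h_n=(1-g)h_{n-1}+\lambda_i\psi\,\Phi_{n-1}$. A *monomial* $S_k\cdots S_11$ is therefore a constant multiple of a chain. The values of that chain are $\lambda_i\psi/(2g\sup|\psi|)$, read as $0$ where the denominator vanishes.

Let $\mathcal A$ be the span of the monomials, including the constant $1$. Let $\mathcal C$ be its closure under uniform convergence on all words. A vector-valued function is said to be in $\mathcal C$ if its components are.

**Lemma A.2.** *(a) $\mathcal C$ contains each $e^{-\Lambda_j}$, and every continuous function of finitely many of its elements.*

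*(b) If $\Phi,\Psi\in\mathcal C$ are vector-valued, $H$ is continuous and $\alpha_i\ge1$, then $\mathcal C$ contains*

$$w\mapsto\sum_tH\big(\Phi(w_{<t}),a_t,\Psi(w_{>t})\big)\,\lambda_i(a_t)\,e^{-\alpha\cdot\Lambda(w_{>t})}.$$

*Proof.* (a) We have $1-e^{-\Lambda_j}=S1$, with $\alpha$ the $j$-th unit vector and $\psi=(1-e^{-\lambda_j})/\lambda_j$.

To see that $\mathcal A$ is an algebra, take monomials $h=S\Phi$ and $h'=S'\Phi'$. Write their recurrences as $h_n=qh_{n-1}+\varphi\Phi_{n-1}$ and $h'_n=q'h'_{n-1}+\varphi'\Phi'_{n-1}$. Then

$$(hh')_n=qq'(hh')_{n-1}+\varphi q'(\Phi h')_{n-1}+q\varphi'(h\Phi')_{n-1}+\varphi\varphi'(\Phi\Phi')_{n-1}.$$

Thus $hh'$ is a sum of three operators (7), with exponent $\alpha+\alpha'$, applied to products of smaller total length. Induction gives $hh'\in\mathcal A$. The elements of $\mathcal C$ are bounded by (8), so the Weierstrass theorem gives (a).

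(b) By (8), (a) and the Stone–Weierstrass theorem, it suffices to treat $H=\Phi(w_{<t})\psi(a_t)\Psi(w_{>t})$ with monomials $\Phi$ and $\Psi=S_k\cdots S_11$. The sum is then $S'_k\cdots S'_1S\Phi$. Here $S$ is (7), and $S_l'$ is obtained from $S_l$ by replacing $\alpha_l$ with $\alpha_l+\alpha$ and $\psi_l$ with $\psi_le^{-\alpha\cdot\lambda}$. ∎

Call a function *approximable* on a set of words if it is a uniform limit there of elements of $\mathcal C$. We prove the following by induction on $d$.

> **P($d$).** For every $\gamma\ge1$ and $x\in Q$, the map $w\mapsto F_w(x)$ is approximable on the $\gamma$-stable words.

P($0$) is vacuous. From now on assume P($d-1$), fix $\gamma$, and put

$$\theta=\frac1{32\gamma^2\eta^3},\qquad \mathcal V_j=\{w:\ w\text{ is }\gamma\text{-stable and }\Lambda_j(w)\le\theta\}.$$

### A.3 Words on which one clock advances little

**Lemma A.3.** *For each $j$ and $x\in Q$, the map $w\mapsto F_w(x)$ is approximable on $\mathcal V_j$.*

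*Proof.* Write states as $(z,y)$, where $y$ is coordinate $j$, and let $x=(z_0,y_0)$. Put $I=[y_0-\eta\theta,\,y_0+\eta\theta]\cap[-1,1]$. On a word of $\mathcal V_j$, any trajectory that starts with $y=y_0$ keeps $y$ in $I$.

For $y\in I$, let $\kappa(a,y)\in\mathbb A_{d-1}$ be the letter obtained from $a$ by deleting unit $j$ and fixing its value at $y$. The map $\kappa$ is continuous.

*Step 1: the reduced word is stable.* Let $w\in\mathcal V_j$ and $\tilde y_0,\dots,\tilde y_{n-1}\in I$, and set

$$w'=\kappa(a_1,\tilde y_0)\cdots\kappa(a_n,\tilde y_{n-1}).$$

For any $z\in[-1,1]^{d-1}$, let $(z_t,y_t)$ be the trajectory of $w$ from $(z,y_0)$, and let $\tilde z_t$ be that of $w'$ from $z$. Put $e=\max_t|\tilde y_t-y_t|\le2\eta\theta$. We claim that

$$\max_t\|\tilde z_t-z_t\|\le4\gamma\eta e,\qquad\text{and } w'\text{ is }4\gamma\text{-stable}. \tag{9}$$

Let $J_t$ be the Jacobian of $f$ at step $t$ along $(z_t,y_t)$. Let $\zeta$ solve the $(d-1)$-dimensional version of (3) with the blocks $J_t^{zz}$ and forcing $p$. Define

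$$s_t=\sum_{k\le t}\lambda_j(a_k)J_k^{yz}\zeta_{k-1},\qquad\text{so that}\qquad |s_t|\le\eta\theta\max\|\zeta\|.$$

The pair $(\zeta_t,s_t)$ solves the full recursion (3) with forcing $(p_t,0)-J_t(0,s_{t-1})$. Hence $\max\|\zeta\|\le\gamma(\max\|p\|+\eta^2\theta\max\|\zeta\|)$, and so

$$\max\|\zeta\|\le2\gamma\max\|p\|. \tag{10}$$

This holds on every prefix.

The difference $\delta_t=\tilde z_t-z_t$ solves this reduced recursion with a forcing of size at most $\eta e+\eta\|\delta_{t-1}\|^2$, by Taylor's theorem. If $\|\delta_k\|\le4\gamma\eta e$ for all $k<t$, the forcing up to time $t$ is at most $2\eta e$, because $16\gamma^2\eta^2e\le1$. Then (10) gives $\|\delta_t\|\le4\gamma\eta e$. This proves the first claim by induction.

The Jacobians of $w'$ along $\tilde z$ now differ from $J_t^{zz}$ by at most $4\gamma\eta^2e\le1/(4\gamma)$. Treating this difference as a forcing in (10) bounds the response of $w'$ by $4\gamma\max\|p\|$. The argument applies to every factor of $w$ and every $z$, which proves (9).

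*Step 2: relaxation.* Write $F_w(x)=(z(w),y(w))$. Suppose that $Y\in\mathcal C$ is within $e$ of $y(w)$ on $\mathcal V_j$. By clipping, we may assume that $Y$ takes values in $I$.

For any word $w$, define $w'$ as above with $\tilde y_{t-1}=Y(w_{<t})$. If $\Phi'$ is a monomial over $\mathbb A_{d-1}$, then $w\mapsto\Phi'(w')$ is in $\mathcal C$. This follows from Lemma A.2(b) by induction on the length of $\Phi'$, because $w'$ has the same rates as $w$ in the remaining units.

Fix $\delta>0$. By P($d-1$) with stability constant $4\gamma$, and by (9), there is a $Z\in\mathcal C$ with values in $[-1,1]^{d-1}$ such that

$$\|Z(w)-z(w)\|\le4\gamma\eta e+\delta\qquad\text{on }\mathcal V_j. \tag{11}$$

Writing $a_t=(\lambda_t,f_t)$, set

$$Y'(w)=y_0+\sum_t\lambda_j(a_t)\,f_t^{\,j}\big(Z(w_{<t}),Y(w_{<t})\big).$$

On $\mathcal V_j$ we may multiply term $t$ by $q_t/\max(q_t,e^{-\theta})=1$, where $q_t=e^{-\Lambda_j(w_{>t})}$. By Lemma A.2(b), $Y'$ therefore agrees on $\mathcal V_j$ with an element of $\mathcal C$.

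The set $\mathcal V_j$ is closed under prefixes, so the error of $Y'$ on $\mathcal V_j$ is at most

$$\eta\theta(4\gamma\eta e+\delta)\le e/2+\delta.$$

Starting from $Y\equiv y_0$ and iterating, we make $e$ arbitrarily small. Then (11) approximates $z(w)$ as well. ∎

### A.4 Proof of Theorem 4.1

We complete the induction by cutting a word into pieces covered by Lemma A.3. The cuts are random, so that their positions depend continuously on the word.

*Random cuts.* Let $G$ be a nondecreasing $C^1$ function with $G=0$ on $(-\infty,\theta/2]$ and $G=1$ on $[\theta,\infty)$. For a word $w$ and a clock $j$, put $s_t=\Lambda_j(w_{>t})$ for $0\le t\le n$, and define

$$\pi_0^j(w)=1-G(s_0),\qquad \pi^j_t(w)=G(s_{t-1})-G(s_t)\quad(1\le t\le n).$$

These numbers are nonnegative and sum to $1$. If $\pi^j_0>0$, then $\Lambda_j(w)<\theta$. If $\pi_t^j>0$ with $t\ge1$, then

$$\Lambda_j(w_{>t})<\theta\qquad\text{and}\qquad\Lambda_j(a_tw_{>t})>\theta/2. \tag{12}$$

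For $t\ge1$ we also have

$$\pi_t^j=\lambda_j(a_t)\,e^{-s_t}\cdot e^{s_t}\int_0^1G'\big(s_t+v\lambda_j(a_t)\big)\,dv.$$

The part after the dot is a continuous function of $(\lambda_j(a_t),e^{-s_t})\in[0,1]^2$, since it vanishes for $s_t\ge\theta$. Hence these weights are admissible in Lemma A.2(b). By Lemma A.2(a), $\pi_0^j\in\mathcal C$.

*Random rounding.* Fix $x\in Q$ and $\delta>0$. Choose points $x^{(1)}=x,x^{(2)},\dots,x^{(M)}$ in $Q$ and a continuous partition of unity $(\rho_l)$ on $Q$, with $\rho_l$ supported within distance $\delta$ of $x^{(l)}$.

By Lemma A.3, there are $\Phi_{j,i}\in\mathcal C$, with values in $Q$, that are within $\delta$ of $F_w(x^{(i)})$ on $\mathcal V_j$. Define stochastic matrices

$$E(a)_{il}=\rho_l\big(F_a(x^{(i)})\big),\qquad P_j(w)_{il}=\rho_l\big(\Phi_{j,i}(w)\big).$$

Let $j_1,j_2,\dots$ run cyclically through $1,\dots,d$, and let $\beta_0$ be the row vector $(1,0,\dots,0)$. With $j=j_k$, define

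$$\beta_k(w)=\pi_0^j(w)\,\beta_0P_j(w)+\sum_{t\ge1}\pi_t^j(w)\,\beta_{k-1}(w_{<t})\,E(a_t)\,P_j(w_{>t}).$$

By Lemma A.2, each $\beta_k$ is in $\mathcal C$. Each $\beta_k(w)$ is a probability vector.

*Error estimate.* Let $w$ be $\gamma$-stable and $k=dK$. Unrolling the recursion shows that $\beta_k(w)$ is the law of a random point $X$ obtained as follows. Cut pieces off the right end of $w$, using the clocks $j_k,j_{k-1},\dots$ in turn. Stop when the outcome $t=0$ occurs or $k$ pieces have been cut. Then start at $x$ and pass through the pieces from left to right, using $E$ and $P_j$.

There are at most $2k$ transitions. By (12), each is within $2\delta$ of the corresponding exact map. By Lemma A.1(a), the accumulated error is at most $4kL\delta$. There are two cases.

- If $t=0$ occurred, the transitions cover all of $w$. Hence $\|X-F_w(x)\|\le4kL\delta$.
- Otherwise $w=w_0v$, where $v$ consists of the $k$ pieces, and $\|X-F_v(x)\|\le4kL\delta$. By (12), every clock advances by at least $\theta/2$ in each group of $d$ consecutive pieces. Lemma A.1(b) compares $F_v(x)$ with $F_v(F_{w_0}(x))=F_w(x)$.

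In both cases, taking expectations gives

$$\Big\|\sum_l\beta_k(w)_l\,x^{(l)}-F_w(x)\Big\|\le4dKL\delta+\frac{2\gamma L(\eta+2/\theta)}K.$$

Choosing first $K$ large and then $\delta$ small proves P($d$).

Finally, apply P($d$) with $x=0$, and choose elements of $\mathcal A$ that approximate the $d$ coordinates within $\epsilon/\eta$. They depend only on $d,\eta,\gamma,\epsilon$. For a given network, substitute its letters and apply $\mathcal W$. This gives a cascade of the required form and of bounded size. ∎

### A.5 Proofs of Theorem 4.2 and Corollary 4.4

On nonempty sequences, the constant $1$ is the chain of length one with $g=\psi=1$. It therefore suffices to approximate each chain and to run the resulting networks side by side.

Fix a chain of length $k$ and $0<\delta\le1/k$. By the universal approximation theorem (Cybenko, 1989), there is a function

$$\mathcal N(z,p)=\sum_ic_i\tanh(w_iz+v_ip+b_i)$$

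within $\delta$ of $p\operatorname{artanh}z$ for $|z|\le\tanh2$ and $|p|\le1$. It depends only on $\delta$.

In (2), take $\Delta t=2$ and $W_1=W_2=0$, so that logits in $[-\infty,0]$ give all gates in $[0,1]$. The encoder lists the logits of the $g_l(u)$ and the values $\psi_l(u)$. Give all $z$-units the gate $1$, and define

$$\begin{aligned}
z_n^{l-1}&=\tanh\hat h^{l-1}_{n-1},\qquad \hat h^0\equiv1,\qquad \hat h^l_n=\sum_ic_i\,y_n^{l,i},\\
y_n^{l,i}&=(1-g_l(u_n))\,y^{l,i}_{n-1}+g_l(u_n)\tanh\big(w_iz_n^{l-1}+v_i\psi_l(u_n)+b_i\big).
\end{aligned}$$

After padding with unconnected units, this is an LEM. It satisfies

$$\hat h^l_n=(1-g_l)\,\hat h^l_{n-1}+g_l\,\mathcal N(z_n^{l-1},\psi_l).$$

This is a convex combination, and $|h^l|\le1$. Induction on $l$ gives $|\hat h_n^l-h_n^l|\le l\delta$ and $|\hat h_n^l|\le2$ for all $n$. A choice of $\delta$ depending only on $R$ and $\epsilon$ gives the required accuracy.

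In (3), the $y$-components at level $l$ are convex combinations of their previous value and a term bounded by $\|W_y\|\|W_z\|$ times the size of level $l-1$, plus $\|p_t\|$. The $z$-components are bounded by $\|W_z\|$ times the size of the $y$-components, plus $\|p_t\|$. Induction on $l$ gives a stability constant that depends only on $k$ and the recurrent norms, for all gates and all lengths.

On sequences of bounded length, chain outputs are uniformly continuous in the gates. We may thus first replace zero gates by small positive ones. This proves Theorem 4.2.

For Corollary 4.4, the gates $1-e^{-\alpha\cdot\tau}$ from Theorem 4.1 are positive constants, so finite biases produce them. Each value $\psi_l(u)$ is a uniformly bounded multiple of $\psi(\tau,f(\cdot,u))$, where $\psi$ is one of finitely many continuous functions on $\mathbb A_d$.

On the compact set $\mathbb A_d$, the $C^1$ topology and the uniform topology agree. The functions $\psi_l$ therefore lie in a bounded equicontinuous family that depends only on $d,m,\eta,\gamma,\epsilon$. By the Arzelà–Ascoli theorem, finitely many one-layer tanh networks in $(z,u)$ approximate all the functions $\psi_l(u)\operatorname{artanh}z$ within $\delta$. Use these in place of $\mathcal N$. ∎

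### A.6 Proof of Theorem 4.5

Write $v\equiv v'$ if $pvq\in\Omega\Leftrightarrow pv'q\in\Omega$ for all words $p,q$. We use the following classical fact (Eilenberg, 1976, Chapter X; Brzozowski & Fich, 1980; both treat the mirror-image class).

> The language $\Omega$ is $\mathcal L$-trivial if and only if $\equiv$ has finitely many classes and, for all words $r,s$, we have $s(rs)^K\equiv(rs)^K$ for all large $K$.

*Sufficiency.* Let $h^l$ be the indicator of $A_0^*a_1A_1^*\cdots a_lA_l^*$. For $l\ge1$ it obeys (4) with $g_l=\mathbf 1_{\Sigma\setminus A_l}$ and $\psi_l=\mathbf 1_{\{a_l\}}$. Also, $1-h^0$ is the chain of length one with $g=\mathbf 1_{\Sigma\setminus A_0}$ and $\psi=1$. So the indicator of (5) is a cascade, and hence so is that of any $\mathcal L$-trivial language.

The indicator of a definite language is a linear combination of indicators of suffixes, and these are chains with all gates equal to $1$. In both cases Theorem 4.2 gives the required LEMs, with the encoder absorbed into the input weights for one-hot tokens.

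*Necessity.* Let $\Omega$ be stably recognizable. We claim that for every $m$ there is a $K$ with the following property:

> $(*)$ If $v$ consists of $K$ blocks of length $m$, and each block contains every letter of $av$, then $av\equiv v$.

Given $p$ and $q$, take the network for $N=|pavq|$. Lemma A.1(c), applied at the state reached after $p$, and Lemma A.1(a), applied to $q$, show that the outputs on $pavq$ and $pvq$ differ by at most $2\gamma\eta^3L^2m/\log K$. This bound does not depend on $N$ or on the width. It is below $1/3$ for large $K$, which proves $(*)$.

Suppose that $\equiv$ has infinitely many classes. Let $\mathcal G$ be the set of words that have minimal length in their class. It is infinite and closed under taking factors. By König's lemma, some infinite word has all its factors in $\mathcal G$. Choose such a word that uses as few distinct letters as possible.

Each of its letters recurs with bounded gaps. Otherwise there would be arbitrarily long factors avoiding that letter, and König's lemma would give a word with fewer letters. So, for some $m$, every block of length $m$ contains all its letters. By $(*)$, a sufficiently long prefix $av$ satisfies $av\equiv v$. This contradicts $av\in\mathcal G$. Hence $\equiv$ has finitely many classes.

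Next, let $s$ be nonempty and $m=|rs|$. Every block of length $m$ in $s(rs)^K$ contains all the letters of $rs$. For large $K$, we can use $(*)$ to delete the letters of the initial $s$ one at a time. This gives $s(rs)^K\equiv(rs)^K$, so $\Omega$ is $\mathcal L$-trivial.

With fixed gates, Lemma A.1(c) applies with $m=1$ to every $a$ and $v$. Thus $av\equiv v$ for all $a$ and all $v$ of some fixed length $K$, and $\Omega$ is definite. ∎

### A.7 Proof of Proposition 4.6

Suppose that every unit is either *fast*, with $\tau_i>K/T$, or *slow*, with $\tau_i<1/(KT)$. Let $x$ and $x'$ be the states after $pv$ and $pv'$. Their slow coordinates differ by at most $2\eta/K$.

Let $x''$ have the slow coordinates of $x$ and the fast coordinates of $x'$. By Lemma A.1(a),

$$\|F_s(x'')-F_s(x')\|\le2\eta L/K.$$

Consider a tangent along $s$ with $\xi_0=x''-x$, based at any point of the segment from $x$ to $x''$. Then $\|\xi_t\|\le2L$. The slow part of $\xi_t$ starts at zero, so it stays below $2\eta L/K$. We have

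$$\xi_T=\frac1T\sum_{t=1}^T\frac{\partial x_T}{\partial x_t}\,\xi_t .$$

The contribution of the fast parts is the solution of (3) with forcing $p_t^i=\xi_t^i/(T\tau_i)$ on the fast units and zero elsewhere. It is at most $2\gamma L/K$. By Lemma A.1(a), the slow parts contribute at most $2\eta L^2/K$.

Integrating along the segment and applying $\mathcal W$, we find that the two outputs differ by at most

$$\eta\,(2\eta L+2\gamma L+2\eta L^2)/K\le6\eta^2L^2/K<c.$$

This is a contradiction. ∎
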